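# On Minimax Estimation of Normal Means Under Independent Student t Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's truncated estimator of $k$ normal means resists extreme means and is minimax under sum of squares error loss. Dey and Berger (1983) named minimaxity as its advantage over estimators derived from $t$ priors. We determine how far this advantage extends when the variance and the prior center are known. Let the means be independent $t$ variables with $p$ degrees of freedom and a common unknown scale. Some proper prior on the scale gives a minimax Bayes estimator if and only if $(k-4)(p-3)>18$. The empirical Bayes estimator that fits a $t$ marginal by maximum likelihood is minimax if and only if $(k-4)(p-3)\ge 12$. For every $p>3$, one fixed prior on the scale gives an admissible estimator that is minimax for all large $k$. This estimator keeps a risk reduction of order $k$ when a fixed fraction below $1/(p+1)$ of the means is arbitrary and the rest are bounded. It is also asymptotically Bayes for the $t_p$ prior at each scale.

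KEY WORDS: Proper Bayes minimax estimator; Student t prior; Extreme means; Empirical Bayes; Stein's truncation.

## 1. INTRODUCTION

Suppose that $X\sim N_k(\theta,I)$, and judge an estimator $\delta$ by $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$. The estimator $\delta^0(X)=X$ has risk $k$, and $\delta$ is minimax when $R(\theta,\delta)\le k$ for all $\theta$.

One large $\theta_i$ is enough to destroy the improvement given by the James–Stein estimator. Stein (1981) removed this weakness by truncating the largest $|X_i|$. Dey and Berger (1983) studied where to truncate, taking as examples $t$ marginals with $p=1,2,3,4$ degrees of freedom. In their Remark 1 they mention the alternative of an estimator built for the $t$ family, and they point to guaranteed minimaxity as a reason to prefer truncation. We show that this reason is sound for $p\le3$, whatever proper prior is placed on the scale. For $p>3$ it disappears in high dimensions.

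Put $n=p+1$ and let
$$f_a(\theta)=C_p\,a^{p/2}(a+\theta^2)^{-n/2}\tag{1.1}$$
be the $t_p$ density with scale $(a/p)^{1/2}$. For a probability distribution $H$ on $(0,\infty)$, consider the prior
$$\pi(\theta)=\int\prod_{i=1}^k f_a(\theta_i)\,H(da).\tag{1.2}$$
If $m$ is the marginal density of $X$, the Bayes estimator is $\delta^H(x)=x+\nabla\log m(x)$. It is the unique Bayes rule and has finite Bayes risk, so it is admissible.

Proper Bayes minimax estimators originate with Strawderman (1971), who used normal densities in (1.2) and required $k\ge5$. Strawderman (1972) showed that no spherically symmetric examples exist for $k\le4$. Faith (1978) and Fourdrinier, Strawderman, and Wells (1998) treated the spherical multivariate $t$ prior, and Maruyama and Matsuda (2023) treated further scale mixtures. Bhagwat, Strawderman, and George (2026) obtained proper Bayes minimax estimators that shrink toward finitely many points. Zhou and Hwang (2005) gave nonspherical minimax estimators based on $\ell_q$ norms.

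All of these estimators return to $\delta^0$ when a single coordinate tends to infinity. Independent heavy-tailed coordinates avoid that collapse, as Angers and Berger (1991) emphasized, but we know of no published minimaxity condition for (1.2). The prior is not spherical, so the usual reduction to a function of $|x|$ is unavailable.

We use two known tools. The first is the identity of Stein (1981),
$$R(\theta,X+g)-k=E_\theta\{2\operatorname{div}g+|g|^2\},$$
valid for almost differentiable $g$ with $|g|^2$ and each $\partial_ig_i$ integrable. It gives
$$R(\theta,\delta^H)-k=E_\theta\,\mathcal D[m](X),\qquad \mathcal D[m]=2\frac{\Delta m}{m}-\frac{|\nabla m|^2}{m^2}.\tag{1.3}$$
Integrability holds because Jensen's inequality gives $E(|x-\theta|^2\mid x)\le-2\log m(x)\le C(1+|x|^2)$. In particular, $\mathcal D[m]$ grows at most quadratically.

The second tool is the inequality of Brascamp and Lieb (1976). For a density proportional to $e^{-V}$ on an interval or on $\mathbb R^k$, with $\nabla^2V$ positive definite,
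$$\operatorname{Var}g\le E\{(\nabla g)^t(\nabla^2V)^{-1}\nabla g\}.\tag{1.4}$$

Section 2 gives the exact conditions on $k$ and $p$. Section 3 treats a fixed $H$ supported on all scales, for large $k$. The longer proofs are in the Appendix. Throughout, $\xi=X-\theta$, and $C,\kappa$ are positive constants that may change from line to line.

## 2. EXACT CONDITIONS FOR MINIMAXITY

Define $\gamma=2(n+2)/(kn+2)$. Then $\gamma>1/k$, and $\gamma(k+2)<3$ is equivalent to
$$(k-4)(p-3)>18.\tag{2.1}$$
For $k\ge1$ and $p>0$, condition (2.1) forces $k>4$ and $p>3$.

**Theorem 2.1.** *Let $k\ge1$ and $p>0$.*

*(i) If (2.1) fails, there is no probability distribution $H$ for which $\delta^H$ is minimax.*

*(ii) If (2.1) holds, choose $\beta>0$ so small that*
$$\epsilon=3-\gamma(k+2)-2\beta(\gamma-1/k)>0,$$
*and choose $A>2kn(n+1)^2/\epsilon$. If $H$ has density $\beta A^\beta a^{-\beta-1}$ on $a\ge A$, then $R(\theta,\delta^H)<k$ for all $\theta$.*

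*Proof.* See the Appendix.

As $p\to\infty$, condition (2.1) becomes Strawderman's condition $k\ge5$.

Dey and Berger took the marginal density itself to be of the form (1.1). Estimating $a$ by maximum likelihood in that model gives the empirical Bayes estimator
$$\hat\delta_i(X)=\Big(1-\frac{n}{\hat a+X_i^2}\Big)X_i,\qquad\text{where}\quad\sum_{i=1}^k\frac{X_i^2}{\hat a+X_i^2}=\frac kn.\tag{2.2}$$

**Theorem 2.2.** *For $k\ge1$ and $p>0$, the estimator (2.2) is minimax if and only if $(k-4)(p-3)\ge12$.*

*Proof.* The root $\hat a$ is positive and smooth wherever more than $k/n$ coordinates are nonzero. Put $g=\hat\delta-x$ and $w_i=x_i^2/(\hat a+x_i^2)$, and define
$$\Sigma_1=\sum w_i(1-w_i),\qquad \Sigma_2=\sum(w_i-1/n)^2,$$
$$\Sigma_3=\sum w_i(1-w_i)\{(1-w_i)^2-(p/n)^2\}.$$
Implicit differentiation, followed by use of $\sum w_i=k/n$, gives
$$\begin{aligned}\frac{\hat a}{n}\{2\operatorname{div}g+|g|^2\}&=\sum(1-w_i)\{(n+4)w_i-2\}+\frac{4}{\Sigma_1}\sum w_i(1-w_i)^3\\&=-\frac p{n^2}\{(k-4)(p-3)-12\}-(n+4)\Sigma_2+\frac{4\Sigma_3}{\Sigma_1}.\end{aligned}\tag{2.3}$$

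Suppose the condition holds, so that $k>4$ and $n>4$. We have $\Sigma_3=-\sum(w_i-1/n)\eta(w_i)$, where $\eta(w)=w(1-w)(1-w+p/n)$. Since $\eta'\ge-1$ on $[0,1]$, it follows that $\Sigma_3\le\Sigma_2$. Also $\Sigma_3\le2\Sigma_1/n$. Moreover,
$$(n+4)(\Sigma_1+\Sigma_2)=k(1+3/n-4/n^2)\ge4+8/n.$$
Thus $(n+4)\Sigma_1\ge4$ or $(n+4)\Sigma_2\ge8/n$. In either case $4\Sigma_3/\Sigma_1\le(n+4)\Sigma_2$, so (2.3) is nonpositive.

To justify Stein's identity, note that $g$ is smooth on almost every line parallel to an axis, and that $|g|^2+|\partial_ig_i|\le C/\hat a$. Let $j=\lfloor k/n\rfloor+1$, and let $z$ be the $j$th largest $|x_i|$. Then (2.2) gives $\hat a\ge(jn/k-1)z^2$. At least three of the $|x_i|$ are at most $z$, so $1/\hat a$ is integrable.

Now suppose the condition fails. At $\mathbf 1=(1,\ldots,1)^t$ we have $\Sigma_2=\Sigma_3=0$, so (2.3) is positive there. Take $\theta=\sqrt u\,\mathbf 1$. The difference of losses is $2\xi^tg+|g|^2$. On $|\xi|\le u^{1/4}$, expand $g$ to first order, using its homogeneity of degree $-1$. Elsewhere, bound the difference below by $-|\xi|^2$. This yields
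$$\liminf_{u\to\infty}u\{R(\theta,\hat\delta)-k\}\ge(2\operatorname{div}g+|g|^2)(\mathbf 1)>0.\qquad\blacksquare$$

*Table 1. Smallest Dimension Permitting Minimaxity*

| $p$ | $\le3$ | 4 | 5 | 6 | 8 | 10 | 15 | 22 |
|---|---|---|---|---|---|---|---|---|
| Proper Bayes | none | 23 | 14 | 11 | 8 | 7 | 6 | 5 |
| Estimator (2.2) | none | 16 | 10 | 8 | 7 | 6 | 5 | 5 |

*Remark 1.* In both theorems the obstruction occurs when all the means are equal and large. Theorem 2.1(i) concerns the $t$ family with proper $H$. It does not exclude other heavy-tailed shapes or improper priors.

## 3. AN ESTIMATOR THAT ADAPTS TO EVERY SCALE

The prior in Theorem 2.1(ii) reaches the exact boundary, but it excludes small scales, where shrinkage is most useful. We therefore consider a density of Strawderman's type,
$$h(a)=\beta A^\beta(A+a)^{-\beta-1},\qquad a>0,\tag{3.1}$$
with arbitrary fixed $A,\beta>0$. Write $m_a$ for the convolution of $f_a$ with the standard normal density, and $\theta_{(y)}$ for the $\lceil yk\rceil$th smallest of the $|\theta_i|$.

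**Theorem 3.1.** *Let $p>3$, and let $H$ have density (3.1).*

*(i) There is $k_0=k_0(p,A,\beta)$ such that $\delta^H$ is minimax for $k\ge k_0$. More precisely, for each $y\in(p/(p+1),1]$ there is $\kappa=\kappa(p,A,\beta,y)>0$ such that*
$$R(\theta,\delta^H)\le k-\frac{\kappa k}{1+\theta_{(y)}^2}\qquad\text{for all }\theta\text{ and all }k\ge k_0.\tag{3.2}$$

*(ii) Let the $\theta_i$ be independent with density $f_{a_*}$, for any fixed $a_*>0$. As $k\to\infty$, the Bayes risk of $\delta^H$ divided by $k$ tends to the optimal value $1-\mathcal I$, where $\mathcal I=\int(m_{a_*}')^2/m_{a_*}$.*

*(iii) For fixed $k\ge2$, the component risk $E_\theta(\delta_1^H-\theta_1)^2$ tends to 1 as $|\theta_1|\to\infty$, uniformly in the other means.*

*Proof.* See the Appendix.

By Theorem 2.1(i), the restriction $p>3$ in part (i) cannot be weakened. The proof does not give a numerical value of $k_0$.

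The main ingredient is an inequality for one coordinate. Define
$$\psi_a=-m_a'/m_a,\qquad U_a=\psi_a^2-2\psi_a',\qquad s_a=2a\,\partial_a\log m_a.$$
Here $1+U_a$ is the unbiased estimate of the risk of $x-\psi_a(x)$, and $s_a$ is the score for the scale. The next lemma shows that the estimated total risk is below $k$ at every root of the likelihood equation, for any data.

**Lemma 3.1.** *For $p>3$ and $a>0$ there is $\lambda_a>0$ such that $U_a(x)<2\lambda_as_a(x)/a$ for all $x$.*

*Proof.* Represent $f_a$ as a mixture of $N(0,1/\omega)$ with $a\omega\sim\chi_p^2$. Put $u=x^2$, $T=1/(1+\omega)$, and $B=1-T$. In this proof, expectations refer to the posterior density of $\omega$, which is proportional to
$$\omega^{p/2-1}e^{-a\omega/2}B^{1/2}e^{uT/2}.$$
Let $c=ET$, $b=1-c$, and $\rho=\operatorname{Var}(T)/(bc)$. Then $\psi_a=xb$ and $s=s_a=p-aE\omega$.

Integration by parts gives $E\{2\omega\,\partial_\omega\eta+\eta(p-a\omega+T-uTB)\}=0$ for $\eta=1$ and $\eta=T$. That is,
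$$s+c=uE(TB)=ubc(1-\rho),\qquad ab=nc-3E(TB)-uE(T^2B).\tag{3.3}$$
Define $\chi$ by $ab=(p-s)c(1-\chi)$. The Cauchy–Schwarz inequality $b^2\le E(B/T)E(BT)$ shows that $\rho\le\chi<1$.

Put $\Phi=u(1-c^2)$, and denote derivatives in $u$ by a subscript. Differentiating the posterior and using (3.3), we obtain $U_a=\Phi-2-2s$ and
$$2c_u=bc\rho,\qquad 2s_u=(p-s)c-ab=(p-s)c\chi,\qquad \Phi_u=1+cs-\frac{c^2\Phi}{1+c}.\tag{3.4}$$
Thus $c$ and $s$ increase strictly, and $s$ runs from $-c(0)$ to $p$. Let $u_0$ be the zero of $s$, let $b_0,c_0$ be the values of $b,c$ there, and set $\lambda_a=ab_0/c_0$. The assertion becomes
$$F:=\Phi-2-2s/c_0<0\qquad(u\ge0).$$

We first bound $\lambda_a$. Under the posterior weighted by $T$, the variables $T$ and $B$ are negatively correlated, so $cE(T^2B)\le E(T^2)E(TB)$. At $u_0$ this gives $uE(T^2B)\le c-E(TB)$. By (3.3),
$$\lambda_a\ge p-2b_0>1+2c_0.\tag{3.5}$$

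*The range $u\le u_0$.* Put $q=c/(1+c)<1/2$ and
$$F^*=\Phi-2-2s/c=ub(2\rho-b).$$
At a point of this range where $F^*=0$ and $\rho\ge b/2$, equation (3.4) and $s\le0$ give
$$F^*_u=b\{1+q(1-s)\}-(p-s)\chi+2sc_u/c^2\le-b(p-3)/2<0.$$
Since $F^*(0)=0$ and $F_u^*(0)=b(2\rho-b)$, we must have $\rho<b/2$ at $u=0$. The same inequality then excludes a first zero of $F^*$ in $(0,u_0]$. Hence $F=F^*+2s(1/c-1/c_0)<0$ on $[0,u_0]$.

*The range $u>u_0$.* Suppose that $F$ has a first zero, so that $F_u\ge0$ there. At that point write $c=(1+\tau)c_0$ and $d=p-s$, where $\tau,s,d>0$. Since $F^*>F=0$, we have $\chi\ge\rho>b/2$. By (3.4),
$$F_u=b\{1+q(1-s)\}-2qs\tau-(1+\tau)d\chi.\tag{3.6}$$
Now $0<1/2-q<b/2$ and $s-1=(p-3)+(2-d)$. Therefore
$$\frac{F_u}{b}\le(s-1)\Big(\frac12-q\Big)-\frac{p-3}{2}-\frac{\tau d}{2}<\frac{b(2-d)^+-\tau d}{2}.\tag{3.7}$$
The definitions of $\chi$ and $\lambda_a$ also give
$$(b+\tau)d=b\lambda_a/(1-\chi).\tag{3.8}$$
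There are three cases.

* If $s\le1$, then $d>2$, and (3.7) gives $F_u<0$.
* If $\tau\le1$, then (3.5) gives $\lambda_a\ge1+c\ge2(1-\chi)$. By (3.8), $\tau d\ge b(2-d)$, and (3.7) again gives $F_u<0$.
* If $s>1$ and $\tau>1$, then (3.8) gives $(1+\tau)d\chi\ge b\chi/(1-\chi)\ge b^2/(1+c)$. By (3.6), $F_u\le b-2q-b^2/(1+c)=-2c^2/(1+c)<0$.

Each case is a contradiction. $\blacksquare$

*Remark 2.* Under the prior in Theorem 3.1(ii), truncation at the $y$th quantile $\alpha$ of $|X_i|$ has limiting improvement $r(y)=y^2/E(X_1^2\wedge\alpha^2)$ per coordinate (Dey and Berger 1983, Theorem 2.1). Integration by parts gives
$$y=E\{\psi_{a_*}(X_1)\operatorname{sgn}(X_1)(|X_1|\wedge\alpha)\}.$$
The Cauchy–Schwarz inequality then gives $r(y)<\mathcal I$, strictly because $\psi_{a_*}$ vanishes at infinity. So $\delta^H$ is asymptotically better than truncation at any fixed fraction, although the margin can be small.

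*Remark 3.* The limit 1 in part (iii) may be compared with Dey and Berger's large-$k$ value 2.81 for an extreme mean under truncation at $y=.7$. We make no claim about maximum component risk.

## APPENDIX

### Proof of Theorem 2.1

Put $v_i=1/(a+\theta_i^2)$ and $w_i=\theta_i^2v_i=1-av_i$. With $E$ denoting expectation over $a$ given $\theta$, differentiation of (1.2) gives
$$\mathcal D[\pi]/n=2(n+2)\sum E(w_iv_i)-2\sum Ev_i-n\sum Ew_i\,Ev_i.\tag{A.1}$$

**Part (i).** We expand the risk for large $\theta$, in the manner of Brown (1979). As in Strawderman (1972), minimaxity will force a tail too heavy to be proper. Let
$$M(u)=\int a^{kp/2}(a+u)^{-kn/2}H(da),\qquad\varphi=-uM'/M\in(0,kn/2).$$
Fubini's theorem and the beta integral show that
$$\int_0^\infty u^{k/2-1}M(u)\,du<\infty.\tag{A.2}$$
At $\theta=\sqrt u\,\mathbf 1$ we have
$$uEv_i=\frac{2\varphi}{kn},\qquad u^2Ev_i^2=\frac{4(\varphi^2+\varphi-u\varphi')}{kn(kn+2)}.$$
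Consequently,
$$u\,\mathcal D[\pi](\theta)/4=\varphi\{(\gamma-1/k)\varphi-(1-\gamma)\}-\gamma u\varphi'.\tag{A.3}$$

We next compare (A.3) with the risk as $u\to\infty$. Uniformly in $a$, $|f_a^{(j)}(x)|\le C_j|x|^{-j}f_a(x)$. Hence on the ball of radius $\sqrt u/2$ about $\theta$, the derivatives of $\pi$ of order $j\le3$ are $O(u^{-j/2}\pi(\theta))$. Also $\pi(\theta)\ge\kappa u^{-kn/2}$.

Split $\pi$ by a smooth cutoff, rescaled to be supported in that ball and to equal one within distance $\sqrt u/3$ of $\theta$. For $|x-\theta|\le u^{1/4}$, the outer part contributes $O(e^{-\kappa u})$ to $m(x)$ and its first two derivatives. Applying the mean value theorem to the inner part gives
$$\partial^\alpha m(x)=\partial^\alpha\pi(\theta)+O(u^{-|\alpha|/2-1/4}\pi(\theta)),\qquad|\alpha|\le2.$$
The event $|\xi|>u^{1/4}$ is negligible in (1.3), because $\mathcal D[m]$ grows at most quadratically. Thus
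$$u\{R(\theta,\delta^H)-k\}=u\,\mathcal D[\pi](\theta)+O(u^{-1/4}).$$

If (2.1) fails, then $1-\gamma\le(\gamma-1/k)k/2$. Minimaxity and (A.3) would therefore imply, for all large $u$,
$$u\varphi'\ge\kappa\varphi(\varphi-k/2)-Cu^{-1/4}.$$
With these constants put $\zeta=\varphi-k/2-4Cu^{-1/4}$. Wherever $\zeta>0$, we have $u\zeta'\ge\kappa k\zeta/2$. Since $\zeta$ is bounded, it must be nonpositive for all large $u$. Integration then gives $\liminf u^{k/2}M(u)>0$, contradicting (A.2).

**Part (ii).** Put $K=k+2\beta$, $W=\sum w_i$, and $S=\sum v_i$. Given $\theta$, the variable $t=\log a$ has a density $e^{-V}$ on $[\log A,\infty)$, where
$$-2V'=nW-K,\qquad V''=\frac n2\sum w_i(1-w_i).$$
Let $q_0$ and $S_0$ be the values of this density and of $S$ at $\log A$. Since $\partial_tv_i=-(1-w_i)v_i$, integration by parts gives
$$nEW=K-2q_0,\qquad nE(WS)=(K+2)ES-2\sum E(w_iv_i)-2q_0S_0.$$
Put $d_{ij}=w_i-w_j$ and $Q=k^{-1}\sum_{i<j}d_{ij}^2/a$. Because $v_i-v_j=-d_{ij}/a$, we have $WS=k\sum w_iv_i+kQ$. It follows that
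$$(kn+2)\sum E(w_iv_i)=(K+2)ES-knEQ-2q_0S_0.\tag{A.4}$$
Similarly,
$$\sum Ew_i\,Ev_i=\frac1kEW\,ES-\frac1k\sum_{i<j}E(d_{ij})E(d_{ij}/a).\tag{A.5}$$

We claim that
$$E(d_{ij})E(d_{ij}/a)\le(1+2/n)E(d_{ij}^2/a).\tag{A.6}$$
By continuity we may assume $\theta_i\theta_j\ne0$. Then $d_{ij}$ is a constant multiple of $az$, where $z=w_iw_j$. Write $\bar w=1-w$, so that $\partial_tz=-z(\bar w_i+\bar w_j)$. The Cauchy–Schwarz inequality gives
$$\frac{z(\bar w_i+\bar w_j)^2}{w_i\bar w_i+w_j\bar w_j}\le\bar w_iw_j+\bar w_jw_i\le1-z.$$
By (1.4), $\operatorname{Var}z\le(2/n)E\{z(1-z)\}$. Equivalently,
$$Ez\,E(1-z)\le(1+2/n)E\{z(1-z)\}.$$
Both $z$ and $az/(1-z)=\theta_i^2\theta_j^2/(a+\theta_i^2+\theta_j^2)$ decrease in $a$. They are therefore positively correlated under the distribution weighted by $1-z$. Hence
$$\frac{E(az^2)}{E(az)}\ge\frac{E\{z(1-z)\}}{E(1-z)}\ge\frac{Ez}{1+2/n},$$
which proves (A.6).

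Substituting (A.4)–(A.6) in (A.1) gives
$$\mathcal D[\pi]/n\le-\epsilon ES-(\gamma kn-n-2)EQ-2q_0(\gamma S_0-ES/k).$$
Here $\gamma kn\ge n+2$, $\gamma>1/k$, and $S_0\ge ES$. Writing $\bar S(\theta)=ES\le k/A$, we conclude that $\mathcal D[\pi]\le-n\epsilon\bar S$.

It remains to pass from $\pi$ to $m$. Since $\pi$ has bounded derivatives,
$$\mathcal D[m](x)=E(\mathcal D[\pi]\mid x)+\sum\operatorname{Var}(\partial_i\log\pi\mid x).$$
The Hessian of $\log\pi$ is $-E\operatorname{diag}\{nv_i(1-2w_i)\}$ plus the covariance matrix of the $n\theta_iv_i$. Its Frobenius norm is therefore at most $n(n+1)\bar S\le1/2$. The negative log posterior density of $\theta$ thus has Hessian at least $I/2$, and (1.4) yields
$$\mathcal D[m](x)\le-\{n\epsilon-2n^2(n+1)^2k/A\}\,E(\bar S\mid x)<0.$$
Now apply (1.3). $\blacksquare$

### Proof of Theorem 3.1

Take $k\ge2$. Constants below do not depend on $k$, $x$, or $\theta$. Primes on $\psi_a$ and $s_a$ denote derivatives in $x$, and $t=\log a$.

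**Step 1. Bounds for one coordinate.** Let $\vartheta$ have prior $f_a$, and put $z=x-\vartheta$ and $w=\vartheta^2/(a+\vartheta^2)$. In terms of posterior moments given $x$,
$$\psi_a=Ez,\qquad\psi_a'=1-\operatorname{Var}z,\qquad s_a=nEw-1,$$
$$s_a'=-2\partial_t\psi_a=n\operatorname{Cov}(w,\vartheta),\qquad s_a''=nE\{(w-Ew)(\vartheta-E\vartheta)^2\}.$$
The ratio $f_a(x-z)/f_a(x)$ lies between $(1+|z|/\sqrt a)^{-n}$ and $(1+|z|/\sqrt a)^n$. Hence $Ee^{z^2/4}\le C(1+a^{-n})$, and Jensen's inequality gives
$$\psi_a^2+|\psi_a'|+(s_a')^2+|s_a''|\le CG(a),\qquad G(a)=1+\log^+(1/a).\tag{A.7}$$
As $|x|\to\infty$ the ratio tends to one. By dominated convergence, $\psi_a\to0$, $U_a\to0$, and $s_a\to p$, locally uniformly in $a\in(0,\infty)$. This is the familiar rejection of outliers by a heavy-tailed prior (Dawid 1973).

In the notation of Lemma 3.1, $\partial_ab=-\operatorname{Cov}(B,\omega)/2\le0$, so $|\psi_a(x)|$ decreases in $a$. Also $s_a$ increases in $|x|$. Finally, $c(0)$ is at most the prior mean of $T$, which is at most $a/(p-2)$. Thus
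$$s_a(x)\ge s_a(0)=-c(0)\ge-a.\tag{A.8}$$

**Step 2. A uniform version of Lemma 3.1.** We show that
$$U_a(x)\le\frac{\lambda(a)s_a(x)}a-\frac{\epsilon}{1+a}\qquad\text{for all }a>0\text{ and all }x,\tag{A.9}$$
for some $\epsilon>0$ and some smooth positive $\lambda$ that is constant near $0$ and near $\infty$. By compactness and a partition of unity, it suffices to find constants $\lambda,\epsilon$ that work near each point of $[0,\infty]$.

Near a point of $(0,\infty)$, use Lemma 3.1, continuity, and the limits as $|x|\to\infty$ from Step 1.

Near $\infty$, note that $\sqrt a f_a'/f_a$, $af_a''/f_a$, and $w$ are bounded Lipschitz functions of $\vartheta/\sqrt a$. With $w_x=x^2/(a+x^2)$, we obtain, uniformly in $x$,
$$aU_a=n(1-w_x)\{(n+4)w_x-2\}+O(a^{-1/2}),\qquad s_a=nw_x-1+O(a^{-1/2}).$$
The concave quadratic lies below its tangent at $1/n$. This gives the required bound
$$aU_a\le(n+4-8/n)s_a-p(p-3)/n+O(a^{-1/2}).$$

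Near $0$, take $\lambda=3(p-2)/2$. By dominated convergence, $c/a$ and $E(TB)/a$ tend to $1/(p-2)$, uniformly for $u=x^2\le2$. On that range, (3.3) gives
$$\lambda s_a/a\to\tfrac32(u-1),\qquad U_a-\lambda s_a/a\to-\tfrac12(u+1).$$
If $u\ge2$ and $s_a\le1/4$, then (3.4) gives $\lambda\,\partial_us_a/a\ge21/16-o(1)$ throughout $[2,u]$. So for small $a$ we have $\lambda s_a/a\ge u-1$, while $U_a\le u-2$. If $s_a>1/4$, then $U_a-\lambda s_a/a\le CG(a)-\lambda/(4a)\le-1$ for small $a$. This proves (A.9).

**Step 3. Integration over the scale.** Let $L(a)=\prod m_a(x_i)$. Let $\mu$ be the posterior distribution of $a$, and let $\langle\cdot\rangle$ denote its expectation. Put $\psi_i=\psi_a(x_i)$ and $N=\langle(1+a)^{-1}\rangle$. Then $\delta_i^H=x_i-\langle\psi_i\rangle$ and
$$\mathcal D[m]=\Big\langle\sum U_a(x_i)\Big\rangle+\sum\operatorname{Var}_\mu\psi_i.$$
We have $\sum s_a(x_i)/a=2L'/L$. Integrating by parts and dropping the nonpositive boundary term at zero gives
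$$\langle2\lambda L'/L\rangle\le-2\langle(\lambda h)'/h\rangle\le CN.$$
Hence, by (A.9),
$$\mathcal D[m]\le-(\epsilon k-C)N+\sum\operatorname{Var}_\mu\psi_i.\tag{A.10}$$

Let $a_1=8n$, and let $J$ be the indicator of $a\le a_1$. The sign of $\psi_i$ does not depend on $a$, and $|\psi_i|$ decreases in $a$. Therefore
$$\sum\operatorname{Var}_\mu\psi_i\le\Gamma+\mu(a>a_1)\sum\operatorname{Var}_\mu(\psi_i\mid a>a_1),\qquad\Gamma=\sum\operatorname{Cov}_\mu(J\psi_i,\psi_i).$$

For $a\ge a_1$, the negative log posterior density of $\vartheta$ in Step 1 has second derivative at least $1-n/a\ge1/2$. Put $D=E\{w(1-w)\}$. Since $(dw/d\vartheta)^2\le4w(1-w)/a$, inequality (1.4) gives $\operatorname{Var}\vartheta\le2$ and $\operatorname{Var}w\le8D/a$. Thus
$$-\partial_ts_a=nD-\tfrac12n^2\operatorname{Var}w\ge nD/2,\qquad(\partial_t\psi_a)^2\le4n^2D/a.$$
The prior density of $t$ is log-concave. So on $a>a_1$, the negative log posterior density of $t$ has second derivative at least $(n/4)\sum_iD(x_i)$. Another application of (1.4) gives
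$$\sum\operatorname{Var}_\mu(\psi_i\mid a>a_1)\le16n\,E_\mu(1/a\mid a>a_1).$$
Substituting in (A.10), we obtain
$$R(\theta,\delta^H)-k\le-(\epsilon k-C)E_\theta N+E_\theta\Gamma.\tag{A.11}$$

**Step 4. A lower bound for $E_\theta N$.** Fix $y>p/n$, and let $\mathcal S$ index the $\lceil yk\rceil$ smallest $|\theta_i|$. Since $E(\vartheta^2\mid x)=E(T^2x^2+T\mid x)\le x^2+1$,
$$\sum s_a(x_i)\le\frac na\sum_{i\in\mathcal S}(x_i^2+1)-k\{1-n(1-y)\}.$$
The expression in braces is positive. By Markov's inequality, the sum over $\mathcal S$ is at most $2k(2+\theta_{(y)}^2)$ with probability at least $1/2$.

On that event, $L$ decreases for $a\ge a_2=C_y(1+\theta_{(y)}^2)$, where we take $C_y\ge1$. Hence $\mu(a\le2a_2)\ge H[a_2,2a_2]/H[a_2,\infty)\ge\kappa$. It follows that
$$E_\theta N\ge\kappa_y/(1+\theta_{(y)}^2).\tag{A.12}$$

**Step 5. Two bounds for $\Gamma$.** By (A.8), $e^{ka/2}L(a)$ is nondecreasing. Comparison with the interval $[1/k,2/k]$ gives
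$$\mu(a\le\alpha)\le C\min(1,k\alpha)\langle J\rangle,\qquad0<\alpha\le a_1.\tag{A.13}$$
Thus $\langle JG\rangle\le C\langle J\rangle\log k$, and (A.7) gives
$$\langle\psi_i^2\rangle\le C\log k,\qquad\Gamma\le\sum\langle J\psi_i^2\rangle\le Ck\log k\,\langle J\rangle.\tag{A.14}$$

For the second bound, note that
$$\partial_i\langle J\psi_i\rangle=\langle J\psi_a'(x_i)\rangle-\operatorname{Cov}_\mu(J\psi_i,\psi_i).$$
These functions and $\langle J\psi_i\rangle$ are bounded in $x$. Normal integration by parts therefore gives $E_\theta\Gamma=E_\theta\langle JZ\rangle$, where
$$Z(t)=\sum\{\psi_a'(X_i)-\xi_i\psi_a(X_i)\}.$$
For fixed $t$, both $Z$ and $\partial_tZ$ are sums of independent variables with mean zero. By (A.7), their $L^2$ norms are at most $C\sqrt k\,G(e^t)$. With $t_1=\log a_1$,
$$|\langle JZ\rangle|\le|Z(t_1)|+\int_{-\infty}^{t_1}|\partial_tZ(t)|\,\mu(a\le e^t)\,dt.$$
Using (A.13) with $\langle J\rangle\le1$ and taking expectations, we obtain
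$$E_\theta\Gamma\le C\sqrt k\log^2k.\tag{A.15}$$

**Step 6. Comparison of $\Gamma$ with $N$.** We first find $y_0\in(p/n,1)$ and $x_0$ with the following property. If at least $(1-y_0)k$ of the $|x_i|$ are at least $x_0$, then
$$\langle J\rangle\le Ce^{-\kappa k}N.\tag{A.16}$$

On $a\le3a_1$ we have $s_a(0)\ge-\bar c$ for some $\bar c<1$, because $c(0)$ increases in $a$. Choose $y_0>p/n$ so close to $p/n$ that
$$2\eta:=(1-y_0)p-y_0\bar c>0.$$
Then choose $x_0$ so large that $(1-y_0)s_a(x_0)+y_0s_a(0)\ge\eta$ for $\eta/2\le a\le3a_1$.

Under the stated hypothesis on $x$, we have $\sum s_a(x_i)\ge k\eta$ on that interval. Below it, $\sum s_a(x_i)\ge-ka$ by (A.8). Integration in $t$ gives
$$\log\frac{L(a')}{L(a)}\ge\frac{k\eta}{2}\Big(\log2-\frac12\Big),\qquad a\le a_1,\quad2a_1\le a'\le3a_1.$$
Hence $\langle J\rangle\le Ce^{-\kappa k}\mu[2a_1,3a_1]$, which proves (A.16).

Fix $y_1\in(p/n,y_0)$, enlarge $x_0$ so that $(y_0-y_1)x_0^2\ge2$, and put $\Theta=\theta_{(y_1)}$.

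If $\Theta\le2x_0$, then (A.12) and (A.15) give $E_\theta\Gamma\le C\sqrt k\log^2k\,E_\theta N$.

If $\Theta>2x_0$, the hypothesis of (A.16) can fail only when at least $(y_0-y_1)k$ of the $|\xi_i|$ exceed $\Theta/2$. This implies $|\xi|^2-k\ge(y_0-y_1)k\Theta^2/8$. By Chebyshev's inequality, that event has probability at most $C/(k\Theta^4)$. Now (A.14), (A.16), and (A.12) give
$$E_\theta\Gamma\le Ck\log k\,\{e^{-\kappa k}E_\theta N+(k\Theta^4)^{-1}\}\le C\log k\,E_\theta N.$$

In both cases (A.11) yields
$$R(\theta,\delta^H)-k\le-(\epsilon k-C\sqrt k\log^2k)\,E_\theta N,$$
where $\epsilon$ and $C$ depend only on $p,A,\beta$. Together with (A.12), this proves part (i).

**Step 7. Parts (ii) and (iii).** In part (ii), the optimal estimator is $X_i-\psi_{a_*}(X_i)$, with Bayes risk $k(1-\mathcal I)$. The excess Bayes risk of $\delta^H$ is $E\sum\{\langle\psi_i\rangle-\psi_{a_*}(X_i)\}^2$.

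Fix $0<\eta<1$, and let $\mathcal O=\{a:|\log(a/a_*)|>\eta\}$. By (A.7), (A.14), and the Cauchy–Schwarz inequality, the excess divided by $k$ is at most
$$C\eta^2+C\log k\,E\mu(\mathcal O).$$

We bound the last term by the testing argument of Schwartz (1965). The probability of $|X_1|\le1$ under $m_a$ decreases strictly in $a$. Hoeffding's inequality, applied to the proportion of such coordinates, gives an event $\mathcal E$ with
$$P_{a_*}(\mathcal E^c)\le2e^{-\kappa k},\qquad P_a(\mathcal E)\le e^{-\kappa k}\quad(a\in\mathcal O).$$
Also $\int Lh\ge L(a_*)/(Ck)$, because $|\partial_t\log L|\le kp/2$. Hence
$$E\mu(\mathcal O)\le P_{a_*}(\mathcal E^c)+Ck\int_{\mathcal O}P_a(\mathcal E)h(a)\,da\le Cke^{-\kappa k}.$$
Letting $k\to\infty$ and then $\eta\to0$ proves part (ii).

Finally, for $0<\alpha\le a_1$, the monotonicity of $|\psi_a|$, (A.13), and (A.14) give
$$|\delta_1^H(x)-x_1|\le|\psi_\alpha(x_1)|+C(k\alpha\log k)^{1/2}.$$
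The function $\psi_\alpha$ is bounded and vanishes at infinity. Letting $|\theta_1|\to\infty$ and then $\alpha\to0$ proves part (iii). $\blacksquare$
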